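\documentclass[aps,prl,twocolumn,longbibliography]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newcommand{\W}[1]{\mathrm{W}^{Z}_{#1}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Walshness and neural-network representability: a short proof by imaginary-time evolution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Paul, Chen, Jiang, Zhao, and Luo proved that a quantum state of low Walshness is well approximated by a compact multilayer perceptron, whereas extensive mean Walshness forces the network to be deep. We give a short, self-contained proof of both directions. For analytic nonlinearities, the original argument builds a second, polynomial network and controls its deviation from the first. We replace this comparison with a single invariant: every neuron, viewed as a diagonal operator, keeps a bounded norm under a short imaginary-time evolution. Each layer only shortens the allowed time, by a factor logarithmic in its weights. The invariant bounds Walshness directly, and it also improves the depth lower bound on $n$ qubits from $\Omega(\log n/\log\log n)$ to $\Omega(\log n)$ when the hidden weights have bounded row sums.
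\end{abstract}

\maketitle

\textbf{\textit{Introduction.}}
A neural quantum state stores the $2^n$ amplitudes of an $n$-qubit wavefunction as the outputs of a neural network~\cite{carleo}. A basic question about this method is which states fit into a small network. For multilayer perceptrons (MLPs), Paul, Chen, Jiang, Zhao, and Luo~\cite{paul} recently gave an answer in terms of \textit{Walshness}, which measures the degrees present in the Walsh expansion of the wavefunction. Their main theorem has two directions. Bounded Walshness allows polynomial width and constant depth. Extensive mean Walshness requires depth $\Omega(\log n)$ for polynomial nonlinearities, and $\Omega(\log n/\log\log n)$ for analytic ones such as $\tanh$.

Most of the work in Ref.~\cite{paul} goes into the analytic case. Each nonlinearity is replaced by a polynomial, giving a second network whose degree can be counted, and the two networks are then compared. Later layers amplify earlier errors, so the accuracy must be tuned to the whole architecture. One must also check that the perturbed preactivations stay where the polynomials are accurate. A separate tail estimate then converts approximate degree into Walshness. Ren, Wang, and Lee~\cite{ren} use a similar comparison under different hypotheses.

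Wang~\cite{wang} instead carries a submultiplicative norm, the $\ell_1$ norm of the Walsh coefficients, through the original network. No comparison is needed, but the bound grows from layer to layer, and for $\tanh$ it diverges once a preactivation has norm $\pi/2$. This suggests a question: is there a norm that controls Walshness and \textit{stays bounded} throughout the network?

In this work, we show that imaginary-time evolution in a transverse field supplies a family of such norms. For a function bounded by one, halving the time takes the square root of the norm, at worst. Dividing the time by $O(\log s)$ therefore undoes the effect of weights of total size $s$. The proof needs no second network, no error recursion, and no approximate degree.

The tools are familiar from other settings. Conjugation by an exponential weight is the method of Combes and Thomas~\cite{combes}, used for spin systems in Ref.~\cite{arad}. Ref.~\cite{aaronson} studies a Boolean function through the way its multiplication operator shifts Walsh degree. Chebyshev expansions are standard in decay bounds for matrix functions~\cite{benzi}. From Ref.~\cite{paul} we keep two short steps, both reproved here: truncation by Markov's inequality and degree counting for polynomial networks.

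Below, we state the theorem, prove its constructive direction, introduce the norm, and derive the depth bounds. The End Matter checks that the quantitative versions in the supplement of Ref.~\cite{paul} follow as well. The companion result on restricted Boltzmann machines concerns a different quantity, and we do not treat it.

\textbf{\textit{Main definitions and results.}}
We regard a state as a function $\psi:\{\pm1\}^n\to\mathbb C$ of the eigenvalues $x_i$ of the Pauli operators $Z_i$. The inner product is $\langle f|g\rangle=2^{-n}\sum_x\overline{f(x)}g(x)$, and $\|\cdot\|$ denotes both its norm and the induced operator norm. The infidelity of two states is $1-|\langle f|g\rangle|^2$ after normalization.

The monomials $x_A=\prod_{i\in A}x_i$, for $A\subseteq[n]$, form an orthonormal basis. They diagonalize the transverse field $N=\sum_i(1-X_i)/2$:
\begin{equation}
Nx_A=|A|\,x_A .
\end{equation}
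For normalized $\psi$ and $\alpha>0$, the \textit{fixed-basis Walshness} of Ref.~\cite{paul} and its $\alpha\to0$ limit, the mean Walshness, are
\begin{equation}
\W{\alpha}[\psi]=\frac1\alpha\log\langle\psi|e^{\alpha N}|\psi\rangle,
\quad
\W{0}[\psi]=\langle\psi|N|\psi\rangle .
\end{equation}
Jensen's inequality gives $\W{0}\le\W{\alpha}$.

An MLP of depth $L\ge1$ has inputs $u^{(0)}_i=x_i$ and, for $1\le\ell\le L$, preactivations and neurons
\begin{equation}
z^{(\ell)}_j=b^{(\ell)}_j+\sum_k w^{(\ell)}_{jk}u^{(\ell-1)}_k,
\quad
u^{(\ell)}_j=\sigma_\ell\big(z^{(\ell)}_j\big),
\end{equation}
with real weights and biases. Its output is $f=b+\sum_ja_ju^{(L)}_j$, with complex coefficients scaled so that $\|f\|=1$. Its width is the size of the largest hidden layer. We set
\begin{equation}
s_\ell=\max_j\sum_k\big|w^{(\ell)}_{jk}\big|,\qquad a=\sum_j|a_j| .
\end{equation}

Fix $R,K>0$ and a complex neighborhood $\mathcal D$ of $[-R,R]$, all independent of $n$. We call an MLP \textit{analytic} if every preactivation takes its values in $[-R,R]$ and every $\sigma_\ell$ extends holomorphically to $\mathcal D$ with $|\sigma_\ell|\le K$. These are the hypotheses of the formal theorem in Ref.~\cite{paul}, except that analyticity is assumed there around the larger interval $[-R-1,R+1]$.

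\begin{theorem}[MLP representability~\cite{paul}]\label{thm:main}
Let $\alpha>0$.

(a) Let $\psi$ be normalized, let $0<\varepsilon<1$, and put
\begin{equation}
q=\min\left\{n,\left\lceil\W{\alpha}[\psi]+\alpha^{-1}\log(1/\varepsilon)\right\rceil\right\}.
\end{equation}
Some MLP with nonlinearity $z^2$, width at most $(n+1)^q$, and depth $\max\{1,\lceil\log_2q\rceil\}$ has infidelity at most $\varepsilon$ with $\psi$.

(b) Fix $\alpha$ and $0\le\varepsilon<\gamma\le1$ independently of $n$. Let $\psi_n$ be normalized $n$-qubit states with
\begin{equation}\label{eq:hyp}
\W{0}[\psi_n]\ge\gamma n
\quad\text{or}\quad
\W{\alpha}[\psi_n]\ge n-\frac1\alpha\log\frac1\gamma .
\end{equation}
Suppose that MLPs of depth $L=L(n)$ approximate them to infidelity at most $\varepsilon$. If the nonlinearities are polynomials of bounded degree, then $L=\Omega(\log n)$. If the MLPs are analytic and $\max\{s_1,\dots,s_L,a\}\le n^{O(1)}$, then $L=\Omega(\log n/\log\log n)$.
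\end{theorem}

At fixed $\alpha$ and $\varepsilon$, part (a) gives width $n^{O(\omega)}$ and depth $O(\log\omega)$ for $\omega=\max\{2,\W{\alpha}[\psi]\}$. Since $\gamma$ is arbitrary, Eq.~\eqref{eq:hyp} says precisely that $\W{0}=\Omega(n)$ or $\W{\alpha}\ge n-O(1)$. Part (b) allows any width.

The analytic case rests on the following bound, in which each layer contributes its own factor.

\begin{theorem}[Walshness of an analytic MLP]\label{thm:analytic}
There are constants $C,M$, depending only on $R,K,\mathcal D$, such that the output of any analytic MLP obeys
\begin{equation}\label{eq:bound}
\W{0}[f]\le\W{2/\Lambda}[f]\le\Lambda\log(1+2Ma)
\end{equation}
for some $\Lambda$ with $1\le\Lambda\le\prod_{\ell=1}^L\big[C\log(2+s_\ell)\big]$.
\end{theorem}

\textbf{\textit{From Walshness to MLPs.}}
Ref.~\cite{paul} computes each monomial with a tree of multiplication gates. It is enough to square affine forms repeatedly and leave the rest to the output layer. This is a version, on the cube, of the classical fact that powers of affine forms span the polynomials (see Ref.~\cite{he} for its use in networks).

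\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Let $V$ be the span of the $x_A$ with $|A|\le q$. The infidelity between $\psi$ and its projection onto $V$ is $\sum_{|A|>q}|\langle x_A|\psi\rangle|^2$. This vanishes if $q=n$, and is otherwise at most $e^{-\alpha q}\langle\psi|e^{\alpha N}|\psi\rangle\le\varepsilon$. It therefore suffices to build a network whose last hidden layer spans $V$.

Let $L=\max\{1,\lceil\log_2q\rceil\}$. For each $A$ with $|A|\le q$, a chain of $L$ squaring neurons computes
\begin{equation}
g_A=\Big(1+\sum_{i\in A}x_i\Big)^{2^L}.
\end{equation}
Expanding with $x_i^2=1$ produces only monomials $x_B$ with $B\subseteq A$, all with plus signs, and $x_A$ occurs because $2^L\ge|A|$. The matrix expressing the $g_A$ in terms of the $x_B$ is thus triangular with positive diagonal, so the $g_A$ span $V$. The number of chains is $\sum_{k\le q}\binom nk\le(n+1)^q$.
\end{proof}

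\textbf{\textit{The imaginary-time norm.}}
For a function $u$ on the cube, let $U$ be the operator of multiplication by $u$. For $t\ge0$, define
\begin{equation}
\|u\|_t=\big\|e^{tN}Ue^{-tN}\big\| .
\end{equation}
This is the size of the diagonal operator $U$ after evolution under $N$ for imaginary time $t$. Conjugation preserves sums, products, and eigenvalues. Hence $\|\cdot\|_t$ is a norm, and
\begin{equation}\label{eq:algebra}
\|1\|_t=1,\quad \|uv\|_t\le\|u\|_t\|v\|_t,\quad \max|u|\le\|u\|_t .
\end{equation}

\begin{lemma}\label{lem:norm}
For $t>0$, the following hold.

(i) Each input has $\|x_i\|_t=e^t$.

(ii) If $\|f\|=1$, then $\W{2t}[f]\le t^{-1}\log\|f\|_t$.

(iii) If $z=b+\sum_kw_ku_k$ and all $\|u_k\|_t\le M$, then $\|z\|_t\le\min|z|+2M\sum_k|w_k|$.

(iv) If $\max|u|\le1$ and $m\in\{1,2,4,8,\dots\}$, then $\|u\|_{t/m}\le\|u\|_t^{1/m}$.
\end{lemma}

\begin{proof}
(i) The evolved operator permutes the basis $\{x_A\}$ up to factors $e^{\pm t}$, with the plus sign when $i\notin A$.

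(ii) The evolved operator sends the unit vector $1$ to $e^{tN}f$. Hence $\exp(t\W{2t}[f])=\|e^{tN}f\|\le\|f\|_t$.

(iii) By Eq.~\eqref{eq:algebra}, $|u_k|\le M$ pointwise. Evaluating $z$ where $|z|$ is smallest gives $|b|\le\min|z|+M\sum_k|w_k|$. Now use the triangle inequality.

(iv) Let $E=e^{tN/2}$ and $Q=EUE^{-1}$. Then $\|u\|_{t/2}^2$ is an eigenvalue of $Q^\dagger Q$, and therefore of
\begin{equation}
E\,Q^\dagger Q\,E^{-1}=U^\dagger\,\big(E^2UE^{-2}\big).
\end{equation}
Since $\|U^\dagger\|\le1$, this operator has norm at most $\|u\|_t$. Thus $\|u\|_{t/2}^2\le\|u\|_t$, and we iterate.
\end{proof}

Part (iv) is an inequality of Heinz type~\cite{heinz}, and the eigenvalue argument is the standard one for such inequalities~\cite{pedersen}.

\textbf{\textit{From MLPs to Walshness.}}
To use Lemma~\ref{lem:norm}(iv), we expand the nonlinearity in polynomials that are bounded by one. These are the Chebyshev polynomials, $T_k(\cos\theta)=\cos k\theta$.

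\begin{proof}[Proof of Theorem~\ref{thm:analytic}]
We first recall why Chebyshev coefficients decay geometrically~\cite{trefethen}. Choose $\eta>0$ so that $R\cos\theta$ lies in the interior of $\mathcal D$ whenever $|\operatorname{Im}\theta|\le2\eta$. On this strip, $\sigma_\ell(R\cos\theta)$ is even, periodic, holomorphic, and bounded by $K$. Shifting the contour bounds its $k$th cosine coefficient by $2Ke^{-2\eta k}$. With $\rho=e^\eta$ and $M=\max\{e,2K/(1-e^{-\eta})\}$, we obtain
\begin{equation}\label{eq:cheb}
\sigma_\ell(Ry)=\sum_{k\ge0}c_{\ell k}T_k(y),
\qquad
\sum_{k\ge0}|c_{\ell k}|\rho^k\le M,
\end{equation}
for $y\in[-1,1]$.

Let $m_\ell$ be the least element of $\{1,2,4,8,\dots\}$ with
\begin{equation}
\rho^{m_\ell}\ge3+4Ms_\ell/R ,
\end{equation}
so that $m_\ell\le C\log(2+s_\ell)$ for a suitable $C$. Put $t_0=1$ and $t_\ell=t_{\ell-1}/m_\ell$. We claim the invariant
\begin{equation}\label{eq:invariant}
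\big\|u^{(\ell)}_j\big\|_{t_\ell}\le M\qquad\text{for all }\ell,j .
\end{equation}

For $\ell=0$ this follows from Lemma~\ref{lem:norm}(i). Assume it for layer $\ell-1$, and write $t=t_{\ell-1}$ and $y=z^{(\ell)}_j/R$. The function $y$ takes values in $[-1,1]$, and Lemma~\ref{lem:norm}(iii) gives $\|y\|_t\le1+2Ms_\ell/R$. The recurrence $T_{k+1}=2yT_k-T_{k-1}$, with $T_0=1$ and $T_1=y$, and Eq.~\eqref{eq:algebra} then give
\begin{equation}
\|T_k(y)\|_t\le\big(1+2\|y\|_t\big)^k\le\rho^{km_\ell}.
\end{equation}
Because $|T_k(y)|\le1$ pointwise, Lemma~\ref{lem:norm}(iv) turns this into $\|T_k(y)\|_{t_\ell}\le\rho^k$. On a finite cube, pointwise convergence implies convergence in every norm, so Eq.~\eqref{eq:cheb} yields
\begin{equation}
\big\|u^{(\ell)}_j\big\|_{t_\ell}\le\sum_{k\ge0}|c_{\ell k}|\rho^k\le M .
\end{equation}
This proves Eq.~\eqref{eq:invariant}.

Finally, $\min|f|\le\|f\|=1$, so $\|f\|_{t_L}\le1+2Ma$ by Lemma~\ref{lem:norm}(iii). Lemma~\ref{lem:norm}(ii) gives Eq.~\eqref{eq:bound} with $\Lambda=1/t_L=m_1\cdots m_L$.
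\end{proof}

\textbf{\textit{Depth lower bounds.}}
It remains to see that any good approximation of the target has extensive mean Walshness.

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Write $\psi=\psi_n$. By convexity, $e^{\alpha k}\le1+e^{\alpha n}k/n$ for $0\le k\le n$. The second alternative in Eq.~\eqref{eq:hyp} therefore implies
\begin{equation}
\gamma e^{\alpha n}\le\langle\psi|e^{\alpha N}|\psi\rangle\le1+e^{\alpha n}\,\W{0}[\psi]/n .
\end{equation}
Under either alternative, then, $\W{0}[\psi]\ge(\gamma-e^{-\alpha n})n$.

Let $f$ be the network output. The infidelity bound means that
\begin{equation}\label{eq:split}
\psi=\langle f|\psi\rangle f+h,\qquad\|h\|^2\le\varepsilon .
\end{equation}
Applying $N^{1/2}$, which has norm $\sqrt n$, gives
\begin{equation}
\sqrt{\W{0}[\psi]}\le\sqrt{\W{0}[f]}+\sqrt{\varepsilon n}.
\end{equation}
Since $\varepsilon<\gamma$, it follows that $\W{0}[f]=\Omega(n)$.

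If the nonlinearities have degree at most $p$, where $p\ge2$, then $f$ is a polynomial of degree at most $p^L$ in the $x_i$. Substituting $x_i^2=1$ cannot raise the degree, so $\W{0}[f]\le p^L$ and $L=\Omega(\log n)$.

In the analytic case, Theorem~\ref{thm:analytic} gives $\W{0}[f]\le(C'\log n)^{L+1}$, with $C'$ independent of $n$ and $L$. Hence $L=\Omega(\log n/\log\log n)$.
\end{proof}

\textbf{\textit{Outlook.}}
The invariant in Eq.~\eqref{eq:invariant} shows that the $\log\log n$ in the depth bound comes only from the size of the hidden weights. If $\max_\ell s_\ell=O(1)$ and $a\le n^{O(1)}$, Theorem~\ref{thm:analytic} gives $\W{0}[f]\le e^{O(L)}\log n$. Analytic networks then need depth $\Omega(\log n)$, just as polynomial ones do. The estimate of Ref.~\cite{paul} gives only $\Omega(\log n/\log\log n)$ in this regime, because its degree per layer [Eq.~\eqref{eq:d} below] grows with $L$.

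Our argument, like the original one, needs the preactivations to be bounded on the whole cube. It would be useful to find a version for preactivations that are bounded only with high probability, as in Ref.~\cite{ren}.

\section*{End Matter}
\appendix

\section{Recovering the quantitative statements}

The proof of Theorem~\ref{thm:main} is complete. The supplement of Ref.~\cite{paul} also states its results in terms of the \textit{approximate degree} $\deg_\delta(f)$, and we check here that none of those versions is lost. For normalized $f$ and $0<\delta<1$, this is the least integer $D$ with $\|P_Df\|\le\delta$, where $P_D$ projects onto the span of the $x_A$ with $|A|>D$.

\textit{Polynomial networks.} If $\sigma_\ell$ has degree $d_\ell$, the degree count above shows that $f$ has degree at most $\min\{n,\prod_\ell d_\ell\}$. This number bounds $\W{\alpha}[f]$ for every $\alpha$.

\textit{Analytic networks.} Ref.~\cite{paul} shows that $\deg_\delta(f)\le\min\{n,d^L\}$, where
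\begin{equation}\label{eq:d}
d=\Big\lceil C_0\Big[\sum_{\ell=1}^L\log(2+s_\ell)+\log\frac{2+a}{\delta}\Big]\Big\rceil
\end{equation}
and $C_0$ depends only on $R,K,\mathcal D$. For any real $D\ge0$, Eq.~\eqref{eq:bound} gives
\begin{equation}
\|P_Df\|\le e^{-D/\Lambda}\big\|e^{N/\Lambda}f\big\|\le e^{-D/\Lambda}(1+2Ma).
\end{equation}
Since $P_D=P_{\lfloor D\rfloor}$ and $\Lambda=m_1\cdots m_L$, it follows that
\begin{equation}\label{eq:deg}
\deg_\delta(f)\le\Big(m_1\log\frac{1+2Ma}{\delta}\Big)\,m_2\cdots m_L .
\end{equation}
A real affine form $b+\sum_iw_ix_i$ attains the modulus $|b|+\sum_i|w_i|$ on the cube. Thus $s_1\le R$, and $m_1$ is bounded by a constant. For large enough $C_0$, each of the $L$ factors in Eq.~\eqref{eq:deg} is at most $d$. Together with $P_n=0$, this recovers the bound.

With $D=\min\{n,d^L\}$, the weight of $f$ above degree $D$ is then at most $\delta^2$. For every $\alpha>0$, we get
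\begin{equation}
e^{\alpha\W{\alpha}[f]}\le(1-\delta^2)e^{\alpha D}+\delta^2e^{\alpha n},
\end{equation}
which is the accompanying Walshness bound of Ref.~\cite{paul}.

\textit{Targets of extensive approximate degree.} Ref.~\cite{paul} also derives the depth bounds when $\deg_\delta(\psi_n)>\beta n$ for fixed $\beta,\delta>0$ and the infidelity is at most $\delta^2/8$. In fact, any fixed infidelity $\varepsilon<\delta^2$ is allowed. Applying $P_{\beta n}$ to Eq.~\eqref{eq:split} gives $\|P_{\beta n}f\|\ge\delta-\sqrt\varepsilon$, and hence $\W{0}[f]\ge\beta(\delta-\sqrt\varepsilon)^2n$. The last two paragraphs of the proof of Theorem~\ref{thm:main}(b) now apply unchanged.

\end{document}
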